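\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}

\begin{document}

\title[Random carbon taxes: sharp bounds]{How much can random carbon taxes change abatement investment? Sharp bounds for concave technologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Colaneri, Frey and K\"ock found numerically that carbon tax risk typically lowers investment in emission abatement. We determine how large the effect can be in their model if profit is concave in capital and marginal profit rises with the tax, but at most proportionally. A tax that is independent of the other noise moves expected investment away from its level under the mean tax by at most $D$ times the sum of that level and an explicit constant. Here $D\le1$ is half the relative mean absolute deviation of the tax. This bound is sharp in both directions; in particular, tax risk can nearly double a large investment.

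We then consider a two-state Markov tax with switching intensity $\lambda$ and compare it with the averaged problem, uniformly over technologies. Without capital noise, the largest normalized effect on terminal capital is of exact order $(\log\lambda)/\lambda$. With capital noise the critical exponent drops from $1$ to $1/2$. This last result assumes a bounded initial benchmark investment rate and a residual value that is zero or, in the absence of discounting and depreciation, linear.
\end{abstract}

\maketitle

\section{Introduction}

Abatement equipment lasts for decades, whereas a carbon tax may not survive the next election. Producers therefore invest under random taxes, and this is widely believed to slow down decarbonization. Fuss et al.\ \cite{Fuss} support this view in a real options model. Colaneri, Frey and K\"ock \cite{CFK} propose a continuous-time model in which capital is built up gradually, cannot be sold, and is subject to quadratic transaction costs. They distinguish \emph{tax risk}, where the law of the tax is known, from \emph{tax uncertainty}, where the producer plays against an adversary, and they characterize the value function in both cases. In their experiments tax risk typically lowers investment relative to a deterministic benchmark, while tax uncertainty raises it.

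These comparisons are numerical and concern two particular technologies. A regulator rarely knows the abatement technology of a firm, so it is natural to ask what can be said for all technologies at once. How much investment can tax risk destroy? Can it create investment? How quickly does its effect fade when tax regimes become short-lived? In this paper we answer these questions by upper bounds and matching examples. We assume that profit and residual value are concave in capital, and that marginal profit rises with the tax, but at most proportionally (Assumption~\ref{ass}). This covers the filter technology of \cite{CFK} with fixed output and any increasing, concave, Lipschitz $C^1$ abatement function.

Our first result concerns the \emph{size} of tax shocks. Let $I_t$ and $\bar I_t$ be the depreciated cumulative investment under a random tax $\tau$ and under its mean $\bar\tau_t=\E\tau_t$. If the tax is independent of the other noise, then
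\begin{equation}\label{eq:intro}
|\E I_t-\E\bar I_t|\le D\,(\E\bar I_t+k_t),\qquad D=\sup_{0<t\le T}\frac{\E|\tau_t-\bar\tau_t|}{2\bar\tau_t}\le1,
\end{equation}
where $k_t$ depends only on time, depreciation and transaction costs (Theorem~\ref{thm:size}). Stationary two-state Markov taxes attain \emph{both} ends of this range in the limit of long horizons (Theorem~\ref{thm:sharp}). So the negative sign observed in \cite{CFK} does not extend to all concave technologies, and the largest possible gain is as large as the largest possible loss. The same argument bounds the effect of tax uncertainty.

Our second and third results concern the \emph{persistence} of tax shocks. Let the tax switch between two levels with total intensity $\lambda$, and take as benchmark the problem in which profit is averaged over the two levels. For fixed output this is the problem with the long-run mean tax. If capital is not subject to noise, the deviation from the benchmark on the second half of the horizon $[0,T]$ is almost surely at most of order $\log(2+\lambda T)/(\lambda T)$, relative to terminal benchmark capital plus a constant. The logarithm is necessary, already in the tax reversal scenario of \cite{CFK} (Theorem~\ref{thm:log}).

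With Brownian capital noise this bound is false. Suppose that the initial benchmark investment rate is bounded, and that the residual value is zero, or linear with no discounting or depreciation. Then the expected deviation is $O(\lambda^{-\alpha})$ for every $\alpha<1/2$, and there are technologies for which the expected loss is at least of order $\lambda^{-1/2}$ (Theorem~\ref{thm:noise}). Thus the noise that yields classical solutions in \cite{CFK} also increases the worst-case effect of frequent policy changes. None of our upper bounds involves a Lipschitz constant or the curvature of the technology.

Section~\ref{sec:model} contains the model and the comparison lemma on which the bounds rest. Sections~\ref{sec:size} and~\ref{sec:pers} treat size and persistence, and Section~\ref{sec:concl} concludes. Two longer proofs are deferred to the appendices.

\subsection{Literature review}

It is well known that risk can move investment in either direction; see Hartman \cite{Hartman}, Abel \cite{Abel} and Caballero \cite{Caballero}. Abel and Eberly \cite{AE} show that the effect of irreversibility on the expected capital stock is ambiguous. Bond, S\"oderbom and Wu \cite{BSW} find by simulation that risk lowers this stock under quadratic adjustment costs. Hassett and Metcalf \cite{HM} show that a tax policy with random jumps can encourage investment. The mere possibility of a positive sign is therefore not new. These papers work with parametric technologies or ask for the sign of the effect, and we are not aware of earlier sharp bounds on its magnitude over a nonparametric class.

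Light \cite{Light} and Dekel, Quah and Sinander \cite{DQS} prove monotone comparative statics under adjustment costs. The case $G=0$ of Lemma~\ref{lem:comp} below is a result of this type. Its proof applies the duality argument for monotone forward--backward equations (see Peng and Wu \cite{PW}) to a positive part.

Control problems driven by fast Markov chains are studied by Sethi and Zhang \cite{SZ} and Yin and Zhang \cite{YZ}, who obtain errors of order $\lambda^{-1/2}$ for value functions. Recently Sheng, Wu and Yin \cite{SWY} obtained an optimal averaging rate for fast--slow forward--backward systems, and Anagnostakis and Colantoni \cite{AC} gave rates for Markov-modulated additive functionals. Such estimates depend on the regularity of the data. In our problem the worst technology becomes steeper as $\lambda$ grows, and this is what produces the logarithm and the dependence of the exponent on capital noise.

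\section{The optimization problem of the producer}\label{sec:model}

\subsection{Setup}

We use the model of \cite[Section 2]{CFK}. The filtration satisfies the usual conditions and carries independent Brownian motions $W$ and $B$. A factor process $Y$ is driven by $B$, and $\E_t$ denotes conditional expectation given the information at time $t$. Taxes are progressively measurable with values in $[0,\tau^{\max}]$. The producer chooses an adapted c\`adl\`ag investment rate $\gamma\ge0$ with $\E\int_0^T\gamma_t\ud t<\infty$. Her capital starts at a constant $X_0$ and follows
\[
\mathrm dX_t=(\gamma_t-\delta X_t)\ud t+\sigma\ud W_t .
\]
She maximizes
\[
\E\Big[\int_0^Te^{-rt}\big(\Pi^*(X_t,Y_t,\tau_t)-\gamma_t-\kappa\gamma_t^2\big)\ud t+e^{-rT}h(X_T)\Big],
\]
where $\kappa>0$ and $r,\delta,\sigma\ge0$. The function $\Pi^*$ is the instantaneous profit at the optimal output. As a maximum of affine functions of $\tau$ it is convex in $\tau$. We write
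\[
\rho=r+\delta,\quad F(p)=\frac{(p-1)^+}{2\kappa},\quad I_t=\int_0^te^{-\delta(t-s)}\gamma_s\ud s,\quad k_t=\frac1{2\kappa}\int_0^te^{-\delta s}\ud s .
\]
The following assumption is in force everywhere except in Section~\ref{sec:setup}.

\begin{ass}\label{ass}\hfill
\begin{itemize}
\item[(i)] The residual value $h$ is nondecreasing, concave, Lipschitz and $C^1$.
\item[(ii)] The marginal profit $\pi=\partial_x\Pi^*$ exists and is continuous, bounded, nonnegative, and nonincreasing in $x$.
\item[(iii)] $\pi$ is nondecreasing in $\tau$, and $\pi/\tau$ is nonincreasing in $\tau>0$.
\end{itemize}
\end{ass}

The main example is $\pi=\tau m(x)$, where $m\ge0$ is bounded, continuous and nonincreasing. We call this a \emph{fixed-output technology}. It is the filter technology of \cite{CFK} with fixed output, and $m(x)$ is the emission reduction from one more unit of capital. All extremal examples below are of this form.

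\begin{remark}
In \cite{CFK} emissions are bounded and nonnegative, and $h\ge0$. We do not impose these conditions, since a concave function on $\R$ that is bounded below is constant. In our examples with $\sigma=0$, capital stays in a compact interval, and the conditions can be restored by changing the technology outside it. In the example with $\sigma>0$, emissions are nonnegative but grow linearly as $x\to-\infty$, and $h$ is linear.
\end{remark}

\subsection{Optimality and comparison}

In this subsection the marginal profit is any bounded, nonnegative, progressively measurable field $f_t(x)$ that is continuous and nonincreasing in $x$, for instance $f_t(x)=\pi(x,Y_t,\tau_t)$. The first lemma is the familiar description of investment by the marginal value $P$ of capital.

\begin{lemma}\label{lem:foc}
There is a unique optimal strategy. It is characterized by
\begin{equation}\label{eq:foc}
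\gamma_t=F(P_t),\qquad P_t=\E_t\Big[\int_t^Te^{-\rho(s-t)}f_s(X_s)\ud s+e^{-\rho(T-t)}h'(X_T)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Strategies that are not square integrable have reward $-\infty$. On the cone of nonnegative progressively measurable processes in $L^2(\mathrm dt\otimes\PP)$ the reward is continuous, strictly concave and coercive, so it has a unique maximizer. By Fubini's theorem its derivative in the direction $\eta$ is $\E\int_0^Te^{-rt}(P_t-1-2\kappa\gamma_t)\eta_t\ud t$. Hence \eqref{eq:foc} is necessary and sufficient. It also shows that the maximizer is bounded and has a c\`adl\`ag version.
\end{proof}

If $f$ is adapted to the filtration of $(W,B)$, then so is the optimal pair $(X,P)$, because the solution of \eqref{eq:foc} in that filtration also solves it in the larger one.

Fix $t_0<T$ and a constant $G\ge0$. Let $x$ and $p$ be adapted processes on $[t_0,T]$, with $p$ bounded and c\`adl\`ag. We say that $(x,p)$ has \emph{defect} at most $G$ if, for a progressively measurable $\varepsilon$,
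\[
\mathrm dx_t=\big(F(p_t)+\varepsilon_t-\delta x_t\big)\ud t+\sigma\ud W_t,\qquad\int_{t_0}^T|\varepsilon_t|\ud t\le G\quad\text{a.s.}
\]
We call $(x,p)$ an \emph{upper pair} if $x_{t_0}\ge X_{t_0}$, $p_T\ge h'(x_T)$, and
\[
e^{-\rho t}p_t+\int_{t_0}^te^{-\rho s}f_s(x_s)\ud s
\]
is a supermartingale. For a \emph{lower pair} both inequalities are reversed and this process is a submartingale.

\begin{lemma}\label{lem:comp}
An upper pair with defect at most $G$ satisfies $X\le x+2e^{\delta T}G$ on $[t_0,T]$ a.s. A lower pair with defect at most $G$ satisfies $X\ge x-2e^{\delta T}G$.
\end{lemma}

\begin{proof}
We treat upper pairs; the other case is symmetric. Suppose first that $G=0$. Put $y_t=e^{\delta t}(X_t-x_t)$ and $q_t=e^{-\rho t}(P_t-p_t)$. Then $y_{t_0}\le0$ and $y'_t=e^{\delta t}(F(P_t)-F(p_t))$, and
\[
L_t=q_t+\int_{t_0}^te^{-\rho s}\big(f_s(X_s)-f_s(x_s)\big)\ud s
\]
is a bounded submartingale. Integration by parts gives
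\[
\E[y_T^+q_T]=\E\int_{t_0}^T\one_{\{y_t>0\}}q_ty'_t\ud t+\E\int_{t_0}^Ty_t^+\ud L_t+\E\int_{t_0}^Ty_t^+e^{-\rho t}\big(f_t(x_t)-f_t(X_t)\big)\ud t .
\]
The left side is nonpositive because $h'$ is nonincreasing, and the last two terms are nonnegative. Since $F$ is nondecreasing, $q_ty'_t\ge0$, with equality only if $y'_t=0$. Hence $(y^+)'=\one_{\{y>0\}}y'$ vanishes a.e., and $y^+\equiv0$.

For general $G$ let $\hat x_t=x_t-\int_{t_0}^te^{-\delta(t-s)}\varepsilon_s\ud s+e^{\delta(T-t)}G$. Then $(\hat x,p)$ has defect zero and $x\le\hat x\le x+2e^{\delta T}G$. As $f$ and $h'$ are nonincreasing, $(\hat x,p)$ is again an upper pair, so $X\le\hat x$.
\end{proof}

In particular, optimal capital is nondecreasing in the field $f$ and in $X_0$.

\section{The size of tax shocks}\label{sec:size}

\subsection{A two-sided bound}

Let $\bar\tau$ be a deterministic tax schedule with $\bar\tau_t>0$ for $t>0$. In this section a bar marks the optimal quantities for $\bar\tau$, and $X$, $I$ are those for the random tax $\tau$.

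\begin{theorem}\label{thm:size}
Let $D_+,D_-$ be constants with $\E[(\tau_t/\bar\tau_t-1)^\pm\mid\bar X_t,Y_t]\le D_\pm$ for $0<t\le T$. Then, under Assumption~\ref{ass},
\[
\E(I_t-\bar I_t)^\pm\le D_\pm\,(\E\bar I_t+k_t),\qquad0\le t\le T.
\]
In particular, if $\tau$ is independent of $(W,B)$ and $\bar\tau_t=\E\tau_t$, then \eqref{eq:intro} holds and $\E I_t\le2\,\E\bar I_t+k_t$. If $r=\delta=0$ and $h(x)=x$, the term $k_t$ can be omitted.
\end{theorem}

\begin{proof}
Put $\bar\pi_s=\pi(\bar X_s,Y_s,\bar\tau_s)$ and $d_s=\pi(\bar X_s,Y_s,\tau_s)-\bar\pi_s$. Assumption~\ref{ass}(iii) gives $d_s^\pm\le(\tau_s/\bar\tau_s-1)^\pm\bar\pi_s$, so that $\E d^\pm_s\le D_\pm\E\bar\pi_s$. Define
\[
p_t=\bar P_t+\E_t\int_t^Te^{-\rho(s-t)}d_s^+\ud s,
\]
and let $x$ be the capital generated from $X_0$ by the rate $F(p)$. Then $x\ge\bar X$, and therefore $\pi(x_s,Y_s,\tau_s)\le\bar\pi_s+d_s^+$ and $h'(x_T)\le p_T$. So $(x,p)$ is an upper pair with defect zero, and $X\le x$. Since $I-\bar I=X-\bar X$,
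\[
\E(I_t-\bar I_t)^+\le\E(x_t-\bar X_t)\le\frac1{2\kappa}\int_0^te^{-\delta(t-s)}\,\E(p_s-\bar P_s)\ud s .
\]
Finally,
\[
\E(p_s-\bar P_s)\le D_+\E\big[\bar P_s-e^{-\rho(T-s)}h'(\bar X_T)\big]\le D_+(2\kappa\,\E\bar\gamma_s+1),
\]
and the summand $1$ is not needed if $\rho=0$ and $h'=1$. For the negative part replace $d^+$ by $-d^-$. This gives a lower pair with $x\le\bar X$, and the same computation applies. In the independent case $\tau_t$ is independent of $(\bar X_t,Y_t)$, so we may take $D_+=D_-=D$.
\end{proof}

\subsection{Extremal technologies}

Fix $\kappa,\delta>0$ and $r\ge0$, let $\sigma=X_0=0$ and $h=0$, and put $k=\lim_{t\to\infty}k_t=1/(2\kappa\delta)$. Fix tax levels $0<\tau^1<\tau^2$ with probabilities $\mu_1,\mu_2>0$ and mean $\bar\tau$, so that
\[
D=\mu_2(\tau^2/\bar\tau-1)=\mu_1(1-\tau^1/\bar\tau).
\]
Every $D\in(0,1)$ arises in this way. For the horizon $T$, let $\tau$ be the stationary Markov chain with this marginal law whose two switching intensities sum to $T^{-2}$.

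\begin{theorem}\label{thm:sharp}
Let $b\ge0$.
\begin{itemize}
\item[(i)] There are fixed-output technologies, one for each $T$, such that $\bar I_{T/2}\to b$ and $\E I_{T/2}\to b+D(b+k)$ as $T\to\infty$.
\item[(ii)] If $\tau^1(b+k)\ge\bar\tau k$, there are such technologies with $\bar I_{T/2}\to b$ and $\E I_{T/2}\to b-D(b+k)$.
\end{itemize}
\end{theorem}

Thus neither $D$ nor $k_t$ in \eqref{eq:intro} can be multiplied by a constant smaller than one. For large $b$ and $D$ close to $1$, the ratio of the two investments in (i) is close to $2$.

\begin{proof}
Here $X=I$. Put $m_0=\rho(1+2\kappa\delta b)/\bar\tau$ and $b'=b+1/T$. Let $L$ and $\bar L$ be the optimal capital for the technology $m\equiv m_0$ under $\tau$ and $\bar\tau$. Their marginal values are $m_0\int_t^Te^{-\rho(s-t)}\E_t\tau_s\ud s$ and the same expression with $\bar\tau$. Now $|\E_t\tau_s-\tau_t|\le\tau^{\max}/T$, and with probability tending to one the chain does not jump. Hence
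\[
\bar L\le b,\qquad\bar L_{T/2}\to b,\qquad\E\Big|L_{T/2}-\Big(\frac{\tau_0}{\bar\tau}(b+k)-k\Big)^+\Big|\to0 .
\]
Note also that the constant pair $(b',1+2\kappa\delta b')$ has defect zero. It is an upper pair for every field with $f_t(b')\le\bar\tau m_0$.

(i) Let $m=m_0\bar\tau/\tau^1$ on $(-\infty,b]$ and $m=m_0$ on $[b',\infty)$, and interpolate linearly. Lemma~\ref{lem:comp} gives $\bar L\le\bar X\le b'$ and $X\ge L$. It also gives $X\ge\bar L$, because $\tau_tm(\bar L_t)\ge\bar\tau m_0$. We use $X\ge\bar L$ on $\{\tau_0=\tau^1\}$ and $X\ge L$ on $\{\tau_0=\tau^2\}$ to get
\[
\liminf\E X_{T/2}\ge\mu_1b+\mu_2\Big(\frac{\tau^2}{\bar\tau}(b+k)-k\Big)=b+D(b+k).
\]

(ii) Let $m=m_0$ on $(-\infty,b]$ and $m=0$ on $[b',\infty)$, and interpolate linearly. Then $\bar X=\bar L$ by Lemma~\ref{lem:foc}, and $X\le\min(L,b')$ by Lemma~\ref{lem:comp}. Hence
\[
\limsup\E X_{T/2}\le\mu_1\Big(\frac{\tau^1}{\bar\tau}(b+k)-k\Big)+\mu_2b=b-D(b+k).
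\]
In both cases Theorem~\ref{thm:size} supplies the opposite inequality.
\end{proof}

In (i) a cheap abatement measure is fully used under either tax, and an expensive one pays only when the tax exceeds its mean. Low taxes then do no harm, while high taxes add investment. In (ii) the mean tax exhausts the only measure, so that only low taxes matter.

\subsection{Tax uncertainty}

In the game of \cite[Section 5]{CFK} an opponent chooses the tax from a band around $\bar\tau$ and pays a penalty $\nu_1(\tau-\bar\tau_t)^2$ with $\nu_1>0$. We take a band of relative half-width $w\in(0,1)$. By \cite[Proposition 5.1]{CFK}, equilibrium investment solves the control problem with running profit
\[
\widehat\Pi(t,x,y)=\min_{|\tau-\bar\tau_t|\le w\bar\tau_t}\big\{\Pi^*(x,y,\tau)+\nu_1(\tau-\bar\tau_t)^2\big\}.
\]

\begin{corollary}
Under Assumption~\ref{ass}, the optimal investment $\hat I$ for $\widehat\Pi$ satisfies $|\E\hat I_t-\E\bar I_t|\le w(\E\bar I_t+k_t)$. If there is no tax rebate, so that $\Pi^*$ is nonincreasing in $\tau$, then also $\hat I\ge\bar I$ a.s.
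\end{corollary}

\begin{proof}
By strict convexity the minimizer $\hat\tau(t,x,y)$ is unique, and it is continuous in $x$. So $\widehat\Pi$ is concave and $C^1$ in $x$ with derivative $\pi(x,y,\hat\tau)$. By Lemma~\ref{lem:foc}, its optimal capital $\hat X$ is also optimal for the tax process $\hat\tau(t,\hat X_t,Y_t)$. Apply Theorem~\ref{thm:size} with $D_\pm=w$. Without rebate $\hat\tau\ge\bar\tau$, so we may take $D_-=0$.
\end{proof}

The factor $w$ is sharp. In the setting of Theorem~\ref{thm:sharp} take $m\equiv m_0$, no rebate, emissions bounded away from zero on the relevant range, and small $\nu_1$. Then $\hat\tau\equiv(1+w)\bar\tau$ and $\hat I_{T/2}\to b+w(b+k)$. In contrast, a random tax with mean $\bar\tau$ and values in the same band has $D\le w/2$.

\section{The persistence of tax shocks}\label{sec:pers}

The extremal chains above switch very slowly. We now ask how much the bound improves for frequent switching. We drop the factor $Y$. As in the experiments of \cite{CFK}, the tax is a Markov chain with states $\tau^1<\tau^2$ and intensities $g_{12}>0$, $g_{21}\ge0$. Its initial law is arbitrary, it is independent of $W$, and $(\tau,W)$ generates the filtration. Put
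\[
\lambda=g_{12}+g_{21},\qquad\mu_2=1-\mu_1=g_{12}/\lambda,\qquad\bar\pi(x)=\mu_1\pi(x,\tau^1)+\mu_2\pi(x,\tau^2).
\]
From now on a bar marks the optimal quantities for the marginal profit $\bar\pi$. For a fixed-output technology this benchmark is the constant tax $\mu_1\tau^1+\mu_2\tau^2$. With $a=1/\mu_2$ we have, for $t\le s$,
\begin{equation}\label{eq:mix}
0\le\pi(x,\tau_s)\le a\bar\pi(x),\qquad|\E_t\pi(x,\tau_s)-\bar\pi(x)|\le ae^{-\lambda(s-t)}\bar\pi(x).
\end{equation}

\subsection{No capital noise}

\begin{theorem}\label{thm:log}
Let $\sigma=0$ and $X_0\ge0$.
\begin{itemize}
\item[(i)] There is a constant $C$, depending only on $\mu_2$ and $\rho T$, such that for every $\lambda$ and all $\pi$, $h$ satisfying Assumption~\ref{ass}, almost surely
\begin{align}
|X_t-\bar X_t|&\le C\,\frac{\log(2+\lambda T)}{\lambda T}\Big(\bar X_T+\frac T{2\kappa}\Big),&&T/2\le t\le T,\label{eq:log}\\
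|X_t-\bar X_t|&\le\frac C\lambda\Big(\bar\gamma_0+\frac1{2\kappa}\Big),&&0\le t\le T.\label{eq:nolog}
\end{align}
\item[(ii)] Let $T=2\kappa=1$, $r=\delta=X_0=0$, $h=0$, $(\tau^1,\tau^2)=(0,2)$ and $g_{12}=g_{21}$. For every sufficiently large $\lambda$ there is a fixed-output technology with
\[
\bar X_1\le\frac54\qquad\text{and}\qquad\bar X_1-\E X_1\ge\frac{\log\lambda}{20\lambda}.
\]
\end{itemize}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:log}. Each halving of the marginal value of capital puts the producer at most about $1/\lambda$ ahead of or behind the benchmark schedule, and only about $\log(\lambda T)$ halvings matter. Part (ii) shows that these delays can add up. For $\tau_0=2$ it is a tax reversal scenario. The constant benchmark tax used for that scenario in \cite{CFK} exceeds $1$, so the loss relative to it is at least as large.

\begin{proof}[Proof of Theorem~\ref{thm:log}(ii)]
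Write $g=\lambda/2$, and put
\[
\omega^2=\tfrac52g^2,\qquad m(x)=2+\omega^2\min\{(1-x)^+,1\}.
\]

\emph{Step 1: the benchmark.} The benchmark tax is $1$. For $0\le t\le s<1/2$ let
\[
z(t)=\frac{1-2s}{\omega}\sinh\omega(s-t)+\frac2{\omega^2}\big(\cosh\omega(s-t)-1\big).
\]
Then $z''=2+\omega^2z$, $z'<0$, $z(s)=0$ and $z'(s)=-(1-2s)$. For large $g$ the intermediate value theorem gives an $s\le\omega^{-1}\log(3\omega)$ with $z(0)=1$. Let $\bar X=1-z$ and $\bar P=1-z'$ on $[0,s]$, and let $\bar P_t=2(1-t)$ and $\bar X'_t=(1-2t)^+$ afterwards. This solves \eqref{eq:foc}. Hence $\bar X_1=1+(\frac12-s)^2\le\frac54$ and
\begin{equation}\label{eq:bench}
\bar X_1\ge\frac54-\big(\sqrt{2/5}+o(1)\big)\frac{\log g}g .
\end{equation}

\emph{Step 2: an upper pair.} Let $\eta_t=g(1+\tau_t/2)\in\{g,2g\}$. The drift of $\eta$ is $g^2$ in the low state and $-g^2$ in the high state. In both states it equals $\eta_t^2-\tau_t\omega^2$. Define
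\[
x_0=0,\qquad x'_t=\eta_t\zeta_t+4(1-t),\qquad\zeta_t=(1-x_t)^+,\qquad p_t=1+x'_t .
\]
Since $\zeta'\le-\eta\zeta$, the drift of $p$ is at most
\[
(\eta_t^2-\tau_t\omega^2)\zeta_t-\eta_t^2\zeta_t-4\le-\tau_tm(x_t).
\]
So $(x,p)$ is an upper pair with defect zero, and $X\le x$.

\emph{Step 3: the delay.} Until $x$ reaches $1$ we have $\zeta_t\ge\exp(-\int_0^t\eta_u\ud u)-4/g$, because $\eta\ge g$. Let $t_g=0.66\,g^{-1}\log g$. By the ergodic theorem for the chain $(\tau_{u/g})_{u\ge0}$, the ratio $\int_0^{t_g}\eta_u\ud u/\log g$ tends to $0.99$ in probability. Thus $S=\inf\{t:X_t\ge1\}\wedge1$ satisfies $\PP(S\ge t_g)\to1$.

After $S$ we have $m(X_t)=2$, so that $P_t\le2(1-t)+1/g$ and $\gamma_t\le(1-2t)^++1/g$. Therefore
\[
\E X_1\le1+\E\big((\tfrac12-S)^+\big)^2+\frac1g\le\frac54-\big(0.66-o(1)\big)\frac{\log g}g .
\]
Compare this with \eqref{eq:bench} and use $2(0.66-\sqrt{2/5})>1/20$.
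\end{proof}

\subsection{Capital noise}

By \eqref{eq:nolog}, a bound on the initial benchmark rate $\bar\gamma_0$ gives the rate $1/\lambda$ when $\sigma=0$. Noise changes this. It can push capital back into a region where emissions rise so steeply that the producer reacts within a single tax spell, and she takes this into account long before she gets there.

\begin{theorem}\label{thm:noise}
Let $\sigma>0$.
\begin{itemize}
\item[(i)] Suppose that $h=0$, or that $h$ is linear and $r=\delta=0$. Let $0<\alpha<1/2$ and $K_0>0$. There is a constant $C$, depending only on $\alpha,K_0,\mu_2,T,\kappa,r,\delta,\sigma,X_0$, such that under Assumption~\ref{ass}, whenever $\bar\gamma_0\le K_0$ and $\lambda\ge1$,
\[
\sup_{t\le T}\E|X_t-\bar X_t|\le C\lambda^{-\alpha}.
\]
\item[(ii)] Let $T=2\kappa=\sigma=X_0=1$ and $r=\delta=0$, and let $\tau$ be stationary with $(\tau^1,\tau^2)=(0,2)$ and $g_{12}=g_{21}$. There are constants $c,K_0>0$ such that for every $\lambda\ge6$ some fixed-output technology and some linear $h$ give
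\[
\bar\gamma_0\le K_0,\qquad\E\bar X_1\le1+K_0,\qquad\E\bar X_1-\E X_1\ge c\lambda^{-1/2}.
\]
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:noise}. Part (ii) shows that (i) fails for every $\alpha>1/2$, and that \eqref{eq:log} and \eqref{eq:nolog} fail for $\sigma>0$ even in expectation. We do not know whether (i) holds for $\alpha=1/2$.

\subsection{Set-up costs}\label{sec:setup}

Concavity cannot be dropped from Theorems~\ref{thm:size} and~\ref{thm:log}(i). To see this, consider the profit $\tau n(x-n)^+$, a stylized version of the green technology with initial expenses in \cite{CFK}. Let $T=2\kappa=1$, $r=\delta=\sigma=X_0=0$ and $h(x)=x$. Rescaling capital by $n$ shows that all values are proportional to $n^2$.

For $n=1$ the value under a constant tax $\bar\tau$ is continuous and nondecreasing in $\bar\tau$, and it is positive for large $\bar\tau$. It vanishes for $\bar\tau\le2$, since $(X_1-1)^+\le X_1^2/4\le\frac14\int_0^1\gamma_t^2\ud t$. Let $\tau_c$ be its largest zero. For $\bar\tau<\tau_c$ the benchmark never invests, because a nonzero strategy that breaks even at $\bar\tau$ would be profitable at $\tau_c$.

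Now take any $w\in(0,1)$, any $\lambda$, and the stationary symmetric chain with states $(1\pm w)\bar\tau$. Choose $\bar\tau<\tau_c<(1+we^{-\lambda})\bar\tau$. If the initial state is high, the expected tax stays above $(1+we^{-\lambda})\bar\tau$. So the value is $n^2v$ with $v>0$. The reward of any strategy is at most $2\bar\tau n\,\E X_1$. Hence every strategy that earns half the value has $\E X_1\ge nv/(4\bar\tau)$. This is unbounded in $n$, although $\bar X\equiv0$.

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, the mean absolute deviation of the tax determines how far tax risk can move expected investment, and the technology determines the direction. The negative effect found in \cite{CFK} is thus a property of the technologies and parameters considered there. Frequent policy changes have a uniformly small effect relative to the averaged problem. Without capital noise its worst-case order is $(\log\lambda)/\lambda$. With capital noise, and under the restrictions of Theorem~\ref{thm:noise}, it is $\lambda^{-1/2+o(1)}$. Large relative effects of small or short-lived tax shocks are to be expected where benchmark investment is close to zero, or where concavity fails, as it does for projects with set-up costs.

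\appendix

\section{Proof of Theorem~\ref{thm:log}(i)}\label{app:log}

Measure time in units of $T$ and capital in units of $T/(2\kappa)$. This turns \eqref{eq:foc} into the same system with $T=2\kappa=1$ and with $\lambda,r,\delta$ multiplied by $T$. So let $T=2\kappa=1$. Constants $C$ depend only on $a$ and $\rho$. Put
\[
N=e^\rho(1+\bar X_1),\qquad v_t=e^{-\rho t}\bar P_t .
\]
The benchmark is deterministic, and $v$ is continuous and nonincreasing. From $X_0+\int_0^1\bar\gamma_t\ud t\le e^\delta\bar X_1$ and $\bar P\le1+\bar\gamma$ we get
\begin{equation}\label{eq:apriori}
0\le\bar X_t\le N,\quad\int_0^1\bar P_t\ud t\le N,\quad v_t\le\frac Nt,\quad\bar X'_t\ge v_t-(1+\rho)N,\quad|\bar X'_t|\le\bar P_t+\rho N .
\end{equation}
The next lemma compares $X$ from time $t$ on with the benchmark from a nearby time $s$ on.

\begin{lemma}\label{lem:restart}
There is $K=K(a,\rho)$ with the following property. Let $s,\Delta\in[0,\frac18]$ and $t\ge0$ with $|t-s|\le\Delta$. Let $\varphi\colon[t,1]\to[s,1]$ be the increasing affine bijection, and put $E=K(v_s/\lambda+\Delta N)$.
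\begin{itemize}
\item[(a)] If $X_t\le\bar X_s$ a.s., then $X_u\le\bar X_{\varphi(u)}+E$ on $[t,1]$ a.s.
\item[(b)] If $X_{t-\ell}\ge\bar X_s-\ell\bar X'_s$ a.s.\ for some $\ell\in[0,\Delta\wedge t]$, then $X_u\ge\bar X_{\varphi(u)}-E$ on $[t,1]$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a) put $\ell=0$. In case (b), since $X\ge0$, we may decrease $\ell$ so that $\ell\bar X'_s\le\bar X_s$. Then $\ell|\bar X'_s|+\ell\bar P_s\le CN$. Let $x_u=\bar X_{\varphi(u)}$ on $[t,1]$. On $[t-\ell,t]$ let $x_u=\bar X_s-(t-u)\bar X'_s$ and $\varphi(u)=s$. Define
\[
p_u=\E_u\Big[\int_{u\vee t}^1e^{-\rho(y-u)}\pi(x_y,\tau_y)\ud y+e^{-\rho(1-u)}h'(x_1)\Big].
\]
Then $(x,p)$ is an upper pair in case (a) and, as $\pi\ge0$, a lower pair in case (b). By Lemma~\ref{lem:comp} it suffices to bound its defect by $C(v_s/\lambda+\Delta N)$.

Let $\bar p$ be defined like $p$, with $\bar\pi(x_y)$ in place of $\pi(x_y,\tau_y)$. The slope $\beta$ of $\varphi$ on $[t,1]$ satisfies $|\beta-1|\le2\Delta$. Since $x$ is deterministic, \eqref{eq:mix} gives
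\[
\int_{t-\ell}^1|p_u-\bar p_u|\ud u\le\frac a\lambda\int_t^1\bar\pi(x_y)\ud y\le\frac{ae^\rho v_s}{\lambda\beta}\quad\text{a.s.}
\]
After the substitution $z=\varphi(y)$, the nonnegative terms that make up $\bar p_u$ and $\bar P_{\varphi(u)}$ agree up to factors $1+O(\Delta)$. Hence
\[
\int_{t-\ell}^1|\bar p_u-\bar P_{\varphi(u)}|\ud u\le C\Delta\int_{t-\ell}^1\bar P_{\varphi(u)}\ud u\le C\Delta N .
\]
Finally, $x'_u+\delta x_u-F(\bar P_{\varphi(u)})$ equals $(\beta-1)\bar X'_{\varphi(u)}$ for $u>t$ and $-\delta(t-u)\bar X'_s$ for $u<t$. Its $L^1$ norm is therefore at most $C\Delta N$. As $F$ is $1$-Lipschitz, the three estimates bound the defect.
\end{proof}

The choice $s=t=\Delta=0$ proves \eqref{eq:nolog}. We prove \eqref{eq:log} in four steps.

\emph{Step 1: dyadic levels.} Let $\lambda\ge2$, $n=\lceil\log_2\lambda\rceil$ and $\Delta=(2+8Kn)/\lambda$, and assume for now that $\Delta\le\frac18$. Let $M=\max\{8,\,2+2\rho,\,8K\}$. For $0\le j\le n$ put
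\[
w_j=2^{n-j}MN,\quad s_j=\inf\{t\ge0:v_t\le w_j\},\quad E_j=K\Big(\frac{w_j}\lambda+\Delta N\Big),\quad\ell_j=\frac{4E_j}{w_j}.
\]
Then $v_{s_j}\le w_j$. By \eqref{eq:apriori} we have $s_0\le1/\lambda$, $s_0\le\dots\le s_n\le\frac18$, and
\begin{equation}\label{eq:speed}
\bar X'\ge w_j/2\ \text{ on }[0,s_j]\quad\text{whenever }s_j>0 .
\end{equation}
Moreover,
\[
\Delta_j:=\frac1\lambda+\sum_{i<j}\ell_i\le\frac{1+4Kn}\lambda+\frac{4K\Delta}M\le\Delta .
\]
In the next two steps $\varphi_j$ is the map of Lemma~\ref{lem:restart} for $(s,t)=(s_j,t_j)$. Note that $\varphi_j(u)-u$ lies between $0$ and $s_j-t_j$.

\emph{Step 2: upper bound.} We construct deterministic $t_j\in[0,s_j]$ with $s_j-t_j\le\Delta_j$ and $X_{t_j}\le\bar X_{s_j}$ a.s. Since $\bar X$ is nondecreasing on $[0,s_n]$, we can take $t_0=0$, and $t_{j+1}=t_j$ whenever $s_{j+1}-s_j\le\ell_j$. Otherwise let $t_{j+1}=\varphi_j^{-1}(s_{j+1}-\ell_j)$. Lemma~\ref{lem:restart}(a), \eqref{eq:speed} and $\ell_jw_{j+1}/2=E_j$ give
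\[
X_{t_{j+1}}\le\bar X_{s_{j+1}-\ell_j}+E_j\le\bar X_{s_{j+1}} .
\]

\emph{Step 3: lower bound.} We construct new deterministic $t_j\in[s_j,s_j+\Delta_j]$ such that $(s_j,t_j)$ satisfies the hypothesis of Lemma~\ref{lem:restart}(b). If $s_j=0$, take $t_j=\ell=0$. If $s_0>0$, take $t_0=\ell=1/\lambda$; this works because $\bar X'_{s_0}/\lambda\ge N\ge\bar X_{s_0}$. Given $t_j$ and $s_{j+1}>0$, let $u=\varphi_j^{-1}(s_{j+1})$. Then
\[
X_u\ge\bar X_{s_{j+1}}-E_j\ge\bar X_{s_{j+1}}-\ell_j\bar X'_{s_{j+1}},
\]
so we can take $t_{j+1}=u+\ell_j$ and $\ell=\ell_j$.

\emph{Step 4: conclusion.} Apply the lemma once more with $j=n$, in both constructions. We have $E_n\le C\Delta N$. For $u\ge\frac12$ we have $\varphi_n(u)\ge\frac38$ and $|\varphi_n(u)-u|\le\Delta$, and $|\bar X'|\le CN$ on $[\frac38,1]$ by \eqref{eq:apriori}. Hence $|X_u-\bar X_u|\le C\Delta N$, which is \eqref{eq:log}.

The remaining values of $\lambda$ are bounded by a constant, so for them it suffices to show $|X-\bar X|\le CN$. Take $x=\bar X$ and define $p$ as in the proof of Lemma~\ref{lem:restart} with $s=t=0$. This is both an upper and a lower pair. By \eqref{eq:mix}, $|p-\bar P|\le a\bar P$, so its defect is at most $aN$. \qed

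\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

The benchmark is adapted to the filtration of $W$, so $\bar\gamma$ is continuous. In both parts we use the bounded processes
\[
R_t=\E_t\int_t^T\bar\pi(\bar X_s)\ud s,\qquad Q_t=\E_t\int_t^Te^{-\lambda(s-t)}\bar\pi(\bar X_s)\ud s,
\]
and $\|\cdot\|$ denotes the norm of $L^2(\mathrm dt\otimes\PP)$.

\subsection{The upper bound}

Constants $C$ depend only on the quantities listed in the theorem. Fix $\beta\in(\alpha,\frac12)$ and an integer $n$ with $n(\frac12-\beta)>1$ and $\beta n/(n+1)\ge\alpha$. Let $H_s$ be the $\beta$-H\"older seminorm of $W$ on $[0,s]$.

\emph{Step 1: monotone feedback.} Let $\hat\gamma(t,x)$ be the initial rate in the benchmark problem started at $(t,x)$. By the Markov property of $W$ and the uniqueness in Lemma~\ref{lem:foc}, $\bar\gamma_t=\hat\gamma(t,\bar X_t)$ a.s.\ for each $t$. A larger initial capital gives a larger capital path and hence a smaller marginal value. So $\hat\gamma$ is nonincreasing in $x$.

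The benchmark problem is time-homogeneous, and our hypothesis on $h$ implies that the marginal value never falls below the constant $h'$. So the optimal pair for a longer horizon is an upper pair for a shorter one. Its capital path is thus at least as large, and so is its initial rate. Hence $\hat\gamma$ is also nonincreasing in $t$. By continuity of paths, almost surely
\begin{equation}\label{eq:mono}
t<t'\ \text{ and }\ \bar X_{t'}>\bar X_t\quad\Longrightarrow\quad\bar\gamma_{t'}\le\bar\gamma_t .
\end{equation}

\emph{Step 2: investment over short periods.} Write $\bar X=X_0+Z+U$, where $Z_t=\int_0^t\bar\gamma_u\ud u$ and $U_t=\sigma W_t-\delta\int_0^t\bar X_u\ud u$. Fix $0<\eta\le s\le T$ and let
\[
O=\max\{|U_t-U_{t'}|:t,t'\le s,\ |t-t'|\le\eta\}.
\]
If $t\le\eta$ and $Z_t>O$, then $\bar X_t>X_0$ and $\bar\gamma_t\le K_0$ by \eqref{eq:mono}. Thus $Z_\eta\le O+\eta K_0$. Likewise, on $[0,s-\eta]$ the function $t\mapsto Z_{t+\eta}-Z_t$ has nonpositive derivative wherever it exceeds $O$. Therefore
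\[
Z_s-Z_{s-\eta}\le O+\eta K_0 .
\]
The case $\eta=s$ and Gronwall's lemma give $\max_{t\le s}|\bar X_t|\le C(1+H_s)$. For general $\eta$ it follows that $O\le C\eta^\beta(1+H_s)$. Since $R\le e^{\rho T}(1+2\kappa\bar\gamma)$, we obtain
\begin{equation}\label{eq:window}
\int_{s-\eta}^sR_u\ud u\le C\eta^\beta(1+H_s),\qquad\Theta_s:=\int_0^se^{-\lambda(s-u)}R_u\ud u\le C\lambda^{-\beta}(1+H_s).
\end{equation}
The second bound follows from the first because $\Theta_s=\int_0^\infty\lambda e^{-\lambda\eta}\int_{(s-\eta)^+}^sR_u\ud u\ud\eta$.

\emph{Step 3: weighted moments.} Let $\nu$ be the measure $\bar\pi(\bar X_s)\ud s\ud\PP$ on $[0,T]\times\Omega$. Its mass is $R_0\le C$. For progressively measurable $\Lambda\ge0$,
\begin{equation}\label{eq:dual}
\int\Big(\int_0^s\Lambda_u\ud u\Big)\ud\nu=\E\int_0^T\Lambda_uR_u\ud u .
\end{equation}
The Garsia--Rodemich--Rumsey inequality \cite{GRR} states that $H_s^n\le C\int_0^s\Lambda_u\ud u$ for
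\[
\Lambda_u=\int_0^u\frac{|W_u-W_y|^n}{(u-y)^{\beta n+2}}\ud y .
\]
By Minkowski's inequality and the choice of $n$, $\|\Lambda\|\le C$. So \eqref{eq:dual} gives $\int(1+H)^n\ud\nu\le C(1+\|R\|)$. On the other hand, \eqref{eq:dual} with $\Lambda=R$ and \eqref{eq:window} give $\|R\|^2\le C\int(1+H)\ud\nu$. Since $\|R\|$ is finite, it follows that $\|R\|\le C$ and $\int(1+H)^n\ud\nu\le C$.

Let $A_s=\int_0^sQ_u\ud u$. We argue as in Garsia's moment inequality for increasing processes. By \eqref{eq:dual} and the definition of $Q$,
\[
\int A^n\ud\nu=n\,\E\int_0^TA_u^{n-1}R_uQ_u\ud u=n\int\Big(\int_0^sA_u^{n-1}R_ue^{-\lambda(s-u)}\ud u\Big)\ud\nu\le n\int A^{n-1}\Theta\ud\nu .
\]
H\"older's inequality and \eqref{eq:window} yield $\int A^n\ud\nu\le n^n\int\Theta^n\ud\nu\le C\lambda^{-\beta n}$. Put $G=\lambda^{-\beta n/(n+1)}$ and $S=\inf\{t:A_t\ge G\}\wedge T$. By Markov's inequality,
\begin{equation}\label{eq:tail}
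\E\int_S^T\bar\pi(\bar X_s)\ud s\le\nu(A\ge G)\le CG .
\end{equation}

\emph{Step 4: comparison.} Define
\[
d_t=\E_t\int_t^{t\vee S}e^{-\rho(s-t)}\big(\pi(\bar X_s,\tau_s)-\bar\pi(\bar X_s)\big)\ud s,\qquad b_t=\E_t\int_{t\vee S}^Te^{-\rho(s-t)}\bar\pi(\bar X_s)\ud s .
\]
Both $\bar X$ and $S$ are functions of $W$. Conditioning additionally on $W$ and using \eqref{eq:mix}, we get $|d_t|\le aQ_t\one_{\{t<S\}}$. Hence $\int_0^T|d_t|\ud t\le aG$ a.s.

For $\theta\in\{0,a\}$ let $p^\theta=\bar P+d+(\theta-1)b$, and let $x^\theta$ be the capital generated by the rate $F(\bar P+(\theta-1)b)$. Then $x^0\le\bar X\le x^a$, and $(x^\theta,p^\theta)$ has defect at most $aG/(2\kappa)$. The process $p^\theta$ is the marginal value of the flow that equals $\pi(\bar X_s,\tau_s)$ before $S$ and $\theta\bar\pi(\bar X_s)$ after $S$. By the first part of \eqref{eq:mix} and the monotonicity of $\pi$ in $x$, the pair $(x^a,p^a)$ is an upper pair and $(x^0,p^0)$ is a lower pair. Lemma~\ref{lem:comp} and \eqref{eq:tail} give
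\[
\E|X_t-\bar X_t|\le CG+\E(x^a_t-x^0_t)\le CG+C\sup_s\E b_s\le CG\le C\lambda^{-\alpha}.
\]
This proves (i). \qed

\subsection{The lower bound}

We show that the producer's gain from tax risk changes appreciably with the slope of $h$. The derivative of this gain in the slope is the effect of tax risk on expected terminal capital.

\emph{Step 1: rescaling.} Put $L=\lambda$. We work in the model with horizon $L$, initial capital $\sqrt L$ and total switching intensity $1$, and we take
\[
m(x)=\min\{x^-,1\},\qquad h(x)=(1+b)x,\qquad b=\beta/\sqrt L,\quad\beta\ge0 .
\]
Here $P\ge1$, so \eqref{eq:foc} reads $\gamma_t=b+\E_t\int_t^L\tau_sm(X_s)\ud s$, and $\bar\gamma=b+R$. By Brownian scaling, $X_{Lt}/\sqrt L$ is optimal in the model of the theorem for the technology $L^{3/2}m(\sqrt Lx)$ and the residual value $(1+\beta)x$. The same holds for the benchmark. As $\bar\gamma$ is a supermartingale, it suffices to find $\beta$ with
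\begin{equation}\label{eq:goal}
\beta+\sqrt LR_0\le K_0,\qquad\E\bar X_L-\E X_L\ge c .
\end{equation}

Let $\phi(x)=\int_x^\infty m(y)\ud y$ be the emissions. Up to an additive constant the reward is
\[
J(\gamma)=\E\Big[bX_L-\int_0^L\big(\tau_t\phi(X_t)+\tfrac12\gamma_t^2\big)\ud t\Big].
\]
Its derivative vanishes at the optimal strategy, which is therefore optimal among all square integrable rates of either sign. Let $V(\beta)$ be the maximum, $\bar V(\beta)$ the maximum for $\tau\equiv1$, and $\Psi=V-\bar V$.

\emph{Step 2: the benchmark.} We use the logarithmic transformation \cite[Chapter VI]{FS}, which turns the HJB equation of the benchmark into a linear Feynman--Kac equation. It shows that the benchmark value for initial capital $x$ is
\[
\log\E\exp\Big(b(x+W_L)-\int_0^L\phi(x+W_t)\ud t\Big),
\]
that $\bar\gamma_0$ is its derivative in $x$, and that the law of $\bar X$ has a density with respect to the law of $x+W$ proportional to this exponential. By Girsanov's theorem the value equals $bx+b^2L/2+\log\chi(x)$, where
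\[
\chi(x)=\E\exp\Big(-\int_0^L\phi(x+bt+W_t)\ud t\Big)\le1 .
\]
The value is concave in $x$, and $\phi=0$ on $[0,\infty)$. Therefore
\begin{equation}\label{eq:R0}
R_0=(\log\chi)'(\sqrt L)\le-\frac{2\log\chi(\sqrt L/2)}{\sqrt L}\le\frac{\psi(\beta)}{\sqrt L},
\end{equation}
where $\psi(\beta)=-2\log\PP(\frac12+\beta t+W_t>0\text{ for all }t\le1)$. The function $\psi$ is finite, does not depend on $L$, and decreases to zero as $\beta\to\infty$.

\emph{Step 3: an upper bound for $\Psi$.} Let $y_t=\int_0^ty'_s\ud s$ with $y'$ adapted and square integrable. Independence gives $J(\bar\gamma)=\bar V$, and Fubini's theorem gives $\E\int_0^LR_ty'_t\ud t=\E\int_0^Lm(\bar X_t)y_t\ud t$. Since $m$ is nonincreasing and $1$-Lipschitz, it follows that
\begin{equation}\label{eq:expand}
J(\bar\gamma+y')-\bar V=\E\int_0^L\Big((\tau_t-1)m(\bar X_t)y_t-\tfrac12(y'_t)^2-\tau_t\xi_t\Big)\ud t,\qquad0\le\xi_t\le\tfrac12y_t^2 .
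\end{equation}
The first term on the right equals $\E\int_0^L(\tau_t-1)Q_ty'_t\ud t$. We have $|\tau_t-1|=1$, $0\le Q\le1$ and $\E\int_0^LQ_t\ud t\le R_0$. Hence
\begin{equation}\label{eq:Psiup}
\Psi(\beta)\le\tfrac12\|Q\|^2\le\frac{\psi(\beta)}{2\sqrt L}.
\end{equation}

\emph{Step 4: a lower bound for $\Psi(0)$.} Let $\beta=0$. In \eqref{eq:expand} take $y=\varepsilon z$ with
\[
z_t=\int_0^te^{-(t-s)}(\tau_s-1)m(\bar X_s)\ud s .
\]
Since $\|m(\bar X)\|^2\le R_0$, we have $\|z\|^2\le R_0$ and $\|z'\|^2\le4R_0$. Using $\E(\tau_s-1)(\tau_t-1)=e^{-(t-s)}$ we find
\[
\Psi(0)\ge\varepsilon\,\E\int_0^L\!\!\int_0^te^{-2(t-s)}m(\bar X_s)m(\bar X_t)\ud s\ud t-3\varepsilon^2R_0\ge\frac\varepsilon{2e^2}\PP(\mathcal E)-\frac{3\varepsilon^2\psi(0)}{\sqrt L},
\]
where $\mathcal E$ is the event that $\bar X\le-1$ throughout some time interval of length one.

Consider the paths of $\sqrt L+W$ with the following three properties.
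\begin{itemize}
\item[1.] They first hit $0$ at a time $S\le L/2$.
\item[2.] They stay above $-3$ on $[S,S+3]$, stay below $-1$ on $[S+1,S+2]$, and exceed $1$ at time $S+3$.
\item[3.] They stay positive on $[S+3,L]$.
\end{itemize}
By the strong Markov property, the first two requirements hold with a positive probability that does not depend on $L$. Given these, the third has probability at least $\PP(|W_1|<L^{-1/2})$ by the reflection principle. Along such paths the integral of $\phi$ is at most $3\phi(-3)<8$. Since $\chi\le1$, the density from Step 2 is at least $e^{-8}$ on them. So $\PP(\mathcal E)\ge c_1/\sqrt L$ with an absolute constant $c_1>0$. A small absolute $\varepsilon$ now gives $\Psi(0)\ge c_0/\sqrt L$ with an absolute constant $c_0>0$.

\emph{Step 5: conclusion.} Choose $\beta_1>0$, independently of $L$, with $\psi(\beta_1)\le c_0$. The functions $V$ and $\bar V$ are suprema of affine functions of $\beta$, with subgradients $\E X_L/\sqrt L$ and $\E\bar X_L/\sqrt L$. By Step 4 and \eqref{eq:Psiup},
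\[
\int_0^{\beta_1}\big(\E\bar X_L-\E X_L\big)\ud\beta=\sqrt L\,\big(\Psi(0)-\Psi(\beta_1)\big)\ge\frac{c_0}2 .
\]
Together with \eqref{eq:R0}, this shows that \eqref{eq:goal} holds for some $\beta\in[0,\beta_1]$, with $c=c_0/(2\beta_1)$ and $K_0=\beta_1+\psi(0)$. \qed

\begin{thebibliography}{99}

\bibitem{Abel} A.~B. Abel. Optimal investment under uncertainty. \emph{American Economic Review} 73 (1983), 228--233.

\bibitem{AE} A.~B. Abel and J.~C. Eberly. The effects of irreversibility and uncertainty on capital accumulation. \emph{Journal of Monetary Economics} 44 (1999), 339--377.

\bibitem{AC} A. Anagnostakis and F. Colantoni. Quantitative averaging of Markov-modulated additive functionals and Wentzell boundary homogenization. arXiv:2610.07380, 2026.

\bibitem{BSW} S.~R. Bond, M. S\"oderbom and G. Wu. Pursuing the wrong options? Adjustment costs and the relationship between uncertainty and capital accumulation. \emph{Economics Letters} 111 (2011), 249--251.

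\bibitem{Caballero} R.~J. Caballero. On the sign of the investment--uncertainty relationship. \emph{American Economic Review} 81 (1991), 279--288.

\bibitem{CFK} K. Colaneri, R. Frey and V. K\"ock. Random carbon tax policy and investment into emission abatement technologies. \emph{Mathematical Finance}, 2026. We refer throughout to the version of June 2024, arXiv:2406.01088.

\bibitem{DQS} E. Dekel, J.~K.-H. Quah and L. Sinander. Comparative statics with adjustment costs and the Le Chatelier principle. arXiv:2206.00347.

\bibitem{FS} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. 2nd ed., Springer, 2006.

\bibitem{Fuss} S. Fuss, J. Szolgayova, M. Obersteiner and M. Gusti. Investment under market and climate policy uncertainty. \emph{Applied Energy} 85 (2008), 708--721.

\bibitem{GRR} A.~M. Garsia, E. Rodemich and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana University Mathematics Journal} 20 (1970), 565--578.

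\bibitem{Hartman} R. Hartman. The effects of price and cost uncertainty on investment. \emph{Journal of Economic Theory} 5 (1972), 258--266.

\bibitem{HM} K.~A. Hassett and G.~E. Metcalf. Investment with uncertain tax policy: does random tax policy discourage investment? \emph{Economic Journal} 109 (1999), 372--393.

\bibitem{Light} B. Light. Stochastic comparative statics in Markov decision processes. arXiv:1904.05481.

\bibitem{PW} S. Peng and Z. Wu. Fully coupled forward-backward stochastic differential equations and applications to optimal control. \emph{SIAM Journal on Control and Optimization} 37 (1999), 825--843.

\bibitem{SZ} S.~P. Sethi and Q. Zhang. \emph{Hierarchical Decision Making in Stochastic Manufacturing Systems}. Birkh\"auser, 1994.

\bibitem{SWY} Y. Sheng, F. Wu and G. Yin. On fast-slow mean-field forward-backward stochastic systems. arXiv:2609.28902, 2026.

\bibitem{YZ} G. Yin and Q. Zhang. \emph{Continuous-Time Markov Chains and Applications: A Two-Time-Scale Approach}. 2nd ed., Springer, 2013.

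\end{thebibliography}

\end{document}
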